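# Nonlinear Properties of Several Quantum States: The Exact Reach of a Single Measurement Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** One random measurement basis suffices to estimate the moments $\operatorname{tr}(\rho^t)$ of a large quantum system. We determine how far this extends to several unknown states, measured one copy at a time in a common orthonormal basis without ancillas. As the dimension $d$ grows, a fixed polynomial in traces of products of the states can be estimated with vanishing error if and only if it is a polynomial in fully symmetrized traces. Otherwise a constant error remains, for every way of choosing the basis and even with infinitely many shots. In particular, $\operatorname{tr}(\rho^t)$ and $\operatorname{tr}(\rho^t\sigma)$ are the only accessible traces of single products. For states of rank at most a fixed $r$, the trace distance is accessible, whereas the best approximation factor for the squared Uhlmann fidelity is exactly $\sqrt r$. A second basis makes all these quantities accessible. Three bases estimate the trace of any product of fixed length $t$ to fixed accuracy from $O(d^{1-1/t})$ copies.

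---

Randomized measurements give access to nonlinear functions of quantum states without joint operations on several copies [2–4]. Since changing the measurement basis is often more expensive than repeating a shot, the number of settings is a resource of its own. Li, Chen, Qin, Yang and Zhou [1] showed that in large dimension it can be reduced to one. Their collision-based nonlinear estimation (CBNE) obtains $\operatorname{tr}(\rho^t)$, and $\operatorname{tr}(O\rho^t)$ for a known low-rank observable $O$, from $O(d^{1-1/t})$ shots in one random basis.

Many quantities of interest involve several unknown states. Examples are the trace distance, the fidelity, and the Bargmann invariants $\operatorname{tr}(\rho_1\cdots\rho_t)$. Reference [1] proposes functions $\operatorname{tr}(O_1\rho_1^{t_1}\cdots O_m\rho_m^{t_m})$ as a further target. Its Sec. S8 anticipates, without proof, that one setting fails in general and that $m$ independent settings suffice in large dimension or with a few ancillas. The sample lower bounds of Refs. [1,5] do not address the number of settings, because they give no obstruction once enough shots are taken.

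In this work, we classify what one setting can estimate about several unknown states. The answer is governed by their *joint determinant*
$$
D_{\boldsymbol\rho}(z)=\det\Big(I-\sum_{i=1}^m z_i\rho_i\Big).\tag{1}
$$
Among trace polynomials, and among continuous invariants of bounded-rank states, the accessible functions are exactly those determined by $D_{\boldsymbol\rho}$. The limitation goes well beyond the familiar inability to see a complex conjugation. It applies to $\operatorname{tr}(\rho^2\sigma^2)$ and to the fidelity, both of which are invariant under conjugation. On the other hand, two correlated settings always suffice, whatever the fixed number $m$ of states.

*Measurement model*—Let $\boldsymbol\rho=(\rho_1,\dots,\rho_m)$ be unknown states on $\mathbb C^d$, with $d=2^n$. A *$K$-setting protocol* draws $K$ orthonormal bases of $\mathbb C^d$ from any joint distribution independent of the states. It measures single copies of the states in these bases, and may process the bases and outcomes arbitrarily. It has *error $\epsilon$* if, on every input, its output is within $\epsilon$ of the target with probability at least $2/3$.

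A target is *$K$-accessible* if, for every $\epsilon>0$, such a protocol exists for all sufficiently large $d$. All our lower bounds hold even if the exact outcome probabilities are revealed.

A *word* is a nonempty product $\rho_{i_1}\cdots\rho_{i_k}$. A *trace polynomial of order $t$* is a polynomial in the traces of words of length at most $t$, with complex coefficients independent of $d$. The *symmetrized traces* are
$$
s_{i_1\dots i_k}(\boldsymbol\rho)=\frac1{k!}\sum_{\pi\in S_k}\operatorname{tr}\big(\rho_{i_{\pi(1)}}\cdots\rho_{i_{\pi(k)}}\big).\tag{2}
$$
Up to normalization, they are the Taylor coefficients of $-\log D_{\boldsymbol\rho}$. We call two tuples of Hermitian matrices *cospectral* if their joint determinants agree. Constants below may depend on $m$, $t$ and the target, but not on $d$ or the states.

*Trace polynomials from one setting*—Our first result is a dichotomy. It is proved in Secs. S2–S4 of the Supplementary Material (SM).

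**Theorem 1.** *Let $f$ be a fixed trace polynomial of order $t\ge2$.*

*(a) Suppose that $f$ agrees, on tuples of states of every dimension, with a polynomial in the symmetrized traces of length at most $t$. Then one setting drawn from a unitary $2t$-design estimates $f$ with any error $C/\sqrt d\le\epsilon<1$, using*
$$
O\big(d^{1-1/t}\epsilon^{-2/t}\big)\tag{3}
$$
*copies.*

*(b) Otherwise, there are constants $c>0$ and $r$ such that, for all sufficiently large $d$, no single-setting protocol has error $c$. This holds even for states of rank at most $r$.*

**Corollary 1.** *The trace of a word is 1-accessible if and only if the word is $\rho_i^k$ or a cyclic shift of $\rho_i^k\rho_j$.*

Thus the two algebraic forms treated by CBNE, with an unknown state in place of $O$, are the only single products within reach. For example, $2\operatorname{tr}(\rho^2\sigma^2)+\operatorname{tr}(\rho\sigma\rho\sigma)$ is 1-accessible, but neither summand is.

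Part (b) requires more than inspecting collisions of order $t$, since higher-order statistics could in principle supply the missing information. We exclude this by constructing tuples whose symmetrized traces agree at *every* order.

*Trace distance and fidelity*—For bounded rank, the classification extends beyond polynomials. A *continuous invariant* is a function of tuples of states that is continuous in each dimension and unchanged when a common isometry is applied to the states. For a real continuous invariant, let
$$
\Delta_r(f)=\max\big\{|f(\boldsymbol\rho)-f(\boldsymbol\rho')|:\ D_{\boldsymbol\rho}=D_{\boldsymbol\rho'},\ \text{all states of rank}\le r\big\}.
$$

**Theorem 2.** *Fix $m$, $r$ and a real continuous invariant $f$, and restrict the inputs to states of rank at most $r$. As $d\to\infty$, the optimal single-setting error converges to $\Delta_r(f)/2$. Any fixed larger error is attained with $o(d)$ copies.*

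The joint determinant fixes the nonzero spectrum of every real linear combination of the states. Hence the trace distance $\frac12\|\rho-\sigma\|_1$ and the Holevo quantity of a fixed mixture are 1-accessible at any fixed rank. The fidelity $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$ behaves differently.

Call a factor $\gamma\ge1$ *achievable at rank $r$* if the following holds for every $\eta>0$ and all sufficiently large $d$. Some single-setting protocol returns $\hat F$ with
$$
F/\gamma-\eta\le\hat F\le\gamma F+\eta
$$
with probability at least $2/3$, on every pair of states of rank at most $r$.

**Theorem 3.** *(a) A factor $\gamma$ is achievable at a fixed rank $r$ if and only if $\gamma\ge\sqrt r$. (b) Already at rank two, the limiting single-setting additive error for $F$ is at least $(\sqrt2-1)/9>0.046$.*

The factor $\sqrt r$ is attained by estimating $\sqrt r\operatorname{tr}(\rho\sigma)$. In worst-case ratio, therefore, the complete outcome distributions say no more about the fidelity than the overlap used in cross-platform verification [3,4]. Theorems 2 and 3 are proved in SM Sec. S5.

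*Entanglement detection*—The partial-transpose moment protocol of Ref. [1] scrambles subsystem $A$ and then performs Bell measurements across the cut. It is natural to ask whether one basis on $A$, followed by arbitrary measurements on $B$, could replace this entangling step.

**Proposition 1.** *Let $B$ be a qubit, and promise that $\operatorname{rank}\rho_A\le3$. There is a constant $c>0$ such that, for all sufficiently large $d_A$, no protocol measuring $A$ in one state-independent basis distinguishes separable states from states of negativity at least $c$ with probability $2/3$. This holds even if all outcome probabilities and all conditional states of $B$ are revealed.*

Under the same promise, the partial transpose has rank at most six, so six moments determine its spectrum. The protocol of Ref. [1] then solves the task with one setting. Proposition 1 is proved in SM Sec. S6.

*Two and three settings*—We say that settings *differ only on $\ell$ qubits* if they have the following form. All apply the same unitary $U$ and measure the first $n-\ell$ qubits in the computational basis. Each then measures the last $\ell$ qubits in a basis of its own.

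**Theorem 4.** *Fix $m$ and $t\ge2$.*

*(a) Three settings estimate any fixed trace polynomial of order $t$, in the error range and with the sample cost of Theorem 1(a). They share one unitary from a $2t$-design and differ only on $\lceil\log_2(t^2+t)\rceil$ qubits. Two of them suffice if all words have even length.*

*(b) Every trace polynomial is 2-accessible. So is every continuous invariant of states of a fixed maximal rank.*

*(c) Let $t\ge3$ be odd and $\ell<\frac12\log_2t$. Any number of settings that differ only on $\ell$ qubits leave a constant error for $\operatorname{tr}(\rho_1\cdots\rho_t)$ as $d\to\infty$.*

The proof is in SM Sec. S7. We note three consequences.

**First**, the number of settings needed for vanishing error in a trace polynomial is never more than two, and Theorem 1 says exactly when one is enough.

**Second**, for a word of length $t$ at small constant error, the sample cost in part (a) is optimal among all nonadaptive single-copy protocols. This follows from Liu's $\Omega(d^{1-1/t})$ bound [5] by taking all states equal.

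**Third**, the large random circuit is never changed and is not used in postprocessing. Only $O(\log t)$ qubits are reconfigured, and part (c) shows that this order is necessary for odd $t$.

*Conclusion*—For trace polynomials and bounded-rank invariants in large dimension, one basis reveals the joint determinant and nothing more, while two bases reveal everything. Two questions remain open here. We do not know whether two settings attain error $O(d^{-1/2})$ for all words of odd length. Also, Theorem 2 gives no convergence rate, and it would be useful to know how fast the rank may grow with $d$.

## End Matter

*Comparison with previous works*—Table I summarizes the results for fixed order and large $d$.

| Target | One setting | More settings |
|---|---|---|
| $\operatorname{tr}(\rho^t)$, $\operatorname{tr}(\rho\sigma)$ | error $O(d^{-1/2})$ [1,4] | |
| Symmetrized traces | error $O(d^{-1/2})$ | |
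| Words outside Corollary 1 | constant error | $o(1)$ with two, $O(d^{-1/2})$ with three |
| Trace distance, fixed rank | error $o(1)$ | |
| Fidelity, fixed rank $r$ | optimal factor $\sqrt r$ | error $o(1)$ with two |

*Table I. Entries without a citation are proved here.*

Liu [5] determined the adaptive sample complexity of $\operatorname{tr}(\rho_1\cdots\rho_t)$, without restricting the number of settings. That work uses auxiliary states with a tunable phase to select an ordering, and our ring of measurement vectors in Sec. S7 uses the same principle. Eisfeld and Wyderka [6] count the settings needed for two-qubit invariants from low-order moments of local randomized measurements. Transposition as an obstacle to such measurements appears there and in Ref. [7]. Our bounds instead allow arbitrary postprocessing of the full outcome distributions.

Several ingredients have earlier sources.

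- Gaussian hard ensembles appear in Refs. [1,5], with finitely many matched moments.
- Dunkl et al. [8] showed that the distribution of two Hermitian quadratic forms at a random unit vector is characterized by their joint determinant. They also noted inequivalent $3\times3$ matrices with the same distribution.
- Continuous families of Hermitian pairs with one determinant are classical [9].
- Lemma S1 is an elementary relative of the cut-transpose operation on principal minors; see Ref. [10].
- Our estimator extends the collision statistics of Refs. [1,4].

To our knowledge, the classification in Theorem 1, the sharp fidelity factor, and the setting counts are new.

*Complete algorithm*—Write $\mathbb C^d=\mathbb C^L\otimes\mathbb C^q$, with $q=2^\ell$, and fix finitely many bases of $\mathbb C^q$. One setting corresponds to $q=1$.

1. Draw one unitary $U$ from a $2t$-design.
2. For each state and each basis assigned to it, collect $t$ independent batches of $N$ shots. Each shot applies $U$, measures $\mathbb C^L$ in the computational basis, and measures $\mathbb C^q$ in the assigned basis.
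3. For $k\le t$, choose indices $i_1,\dots,i_k$ and measured rank-one projectors $P_1,\dots,P_k$. Let $n_j(b)$ count outcome $(b,P_j)$ in the $j$th batch for $\rho_{i_j}$ and the basis containing $P_j$. Compute
$$
\hat\mu=\frac1L\sum_{b=1}^L\prod_{j=1}^k\frac{d\,n_j(b)}N.\tag{4}
$$
4. Convert these joint moments to joint cumulants. Read off the traces as in Secs. S3 and S7, and substitute them into $f$.

*The role of ancillas*—Our lower bounds concern bases of the system and do not extend to arbitrary POVMs. Indeed, an ancilla used as a coin merges two settings into one.

The lower bounds in Theorems 1–3 do persist with any number of pure ancillas if the enlarged system is scrambled by a Haar unitary that is not used in postprocessing. The output law then depends on the tuple only up to isometry. Our hard tuples on the enlarged system have bounded joint support, so they fit in the original system when $d$ is large.

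*Known observables*—Corollary 1 treats the target of Ref. [1, Sec. S8] when every $O_j=I$. For observables of bounded trace norm, the answer is different; see SM Sec. S7.

**Proposition 2.** *Fix $m\ge2$ and positive integers $t_1,\dots,t_m$. For known observables with $\|O_j\|_1\le1$, one observable-independent setting estimates $\operatorname{tr}(O_1\rho_1^{t_1}\cdots O_m\rho_m^{t_m})$ with the guarantees of Theorem 1(a), where $t=m+\sum_jt_j$.*

# Supplementary Material

## S1. Preliminaries

For a tuple $A$, write $A(z)=\sum_i z_iA_i$. Padding a tuple with zeros does not change $D_A$. Two Hermitian tuples of equal size are cospectral exactly when $A(z)$ and $B(z)$ have the same eigenvalues for all real $z$.

For $\pi\in S_h$, let $\operatorname{tr}_\pi(A_1,\dots,A_h)$ be the product, over the cycles of $\pi$, of $\operatorname{tr}(A_jA_{\pi(j)}A_{\pi^2(j)}\cdots)$. If all $A_j$ are states, its modulus is at most one.

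We use three published facts.

**(F1)** [11] Fix $h$, and let $U$ be drawn from a unitary $h$-design on $\mathbb C^d$. Then
$$
\mathbb E\prod_{j=1}^h\operatorname{tr}(A_jU^\dagger B_jU)=\sum_{\pi,\tau\in S_h}\mathrm{Wg}_{\pi,\tau}\operatorname{tr}_\tau(A)\operatorname{tr}_{\pi^{-1}}(B),
$$
where $\mathrm{Wg}_{\pi,\tau}=d^{-h}(\delta_{\pi\tau}+O(1/d))$.

**(F2)** [12] For fixed $m$ and $R$, the traces of finitely many words determine an $m$-tuple of Hermitian $R\times R$ matrices up to simultaneous unitary conjugation.

**(F3)** [13] A state on $\mathbb C^3\otimes\mathbb C^2$ with positive partial transpose is separable.

The following operation produces cospectral tuples.

**Lemma S1.** *Let $A$ be a Hermitian tuple with distinct indices $u,v$ such that $(A_i)_{vw}=0$ for all $i$ and all $w\notin\{u,v\}$. Conjugating the entries $(A_i)_{uv}$ and $(A_i)_{vu}$ in every $A_i$ preserves $D_A$.*

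*Proof.* For real $z$, put $H=I-A(z)$. Let $H'$ be obtained by deleting index $v$, and $H''$ by deleting both $u$ and $v$. Expansion along row and column $v$ gives
$$
\det H=H_{vv}\det H'-|H_{uv}|^2\det H''.
$$
The operation conjugates $H_{uv}$ and leaves the other quantities unchanged. ∎

## S2. Ensembles with identical measurement statistics

Call Hermitian tuples $A^0,A^1$ *$q$-cospectral* if $\det(I-\sum_iA_i^\nu\otimes Z_i)$ is independent of $\nu\in\{0,1\}$ for all Hermitian $q\times q$ matrices $Z_i$. For $q=1$ this is cospectrality. A *Gaussian matrix* has independent standard complex Gaussian entries.

**Lemma S2.** *Let $A^0,A^1$ be $q$-cospectral tuples of size $R$, and let $X$ be an $R\times q$ Gaussian matrix. The law of $(X^\dagger A_i^\nu X)_{i\le m}$ does not depend on $\nu$.*

*Proof.* A standard complex Gaussian vector $x$ satisfies $\mathbb E e^{x^\dagger Hx}=\det(I-H)^{-1}$ for Hermitian $H$ with $\|H\|<1$. Apply this to the vector of entries of $X$. For Hermitian $Z_i$ near zero,
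$$
\mathbb E\exp\Big(\sum_i\operatorname{tr}(Z_iX^\dagger A_i^\nu X)\Big)=\det\Big(I-\sum_iA_i^\nu\otimes Z_i^{\mathsf T}\Big)^{-1}.
$$
The two moment generating functions agree near zero, so the laws agree. ∎

**Lemma S3.** *Let $A^0,A^1$ be $q$-cospectral tuples of states on $\mathbb C^R$, with $q=2^\ell$. For $d\ge\max\{R,q\}$, there are random tuples $\boldsymbol\rho^0,\boldsymbol\rho^1$ on $\mathbb C^d$, with $\operatorname{rank}\rho_i^\nu=\operatorname{rank}A_i^\nu$, such that:*

*(i) any protocol whose settings differ only on $\ell$ qubits has the same output law on both, even given the exact outcome probabilities;*

*(ii) for every continuous invariant $f$, we have $f(\boldsymbol\rho^\nu)\to f(A^\nu)$ in probability as $d\to\infty$.*

*Consequently, for any fixed $\epsilon<\frac12|f(A^0)-f(A^1)|$, no such protocol has error $\epsilon$ once $d$ is large enough.*

*Proof.* Let $G$ be a $d\times R$ Gaussian matrix, and set
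$$
\rho_i^\nu=\frac{GA_i^\nu G^\dagger}{\operatorname{tr}(GA_i^\nu G^\dagger)}.
$$
Condition on the settings, with common unitary $U$. By unitary invariance, the matrices $X_b=G^\dagger U^\dagger(|b\rangle\otimes I_q)$, for $b\le d/q$, are independent Gaussian matrices. In any of the settings, the outcome $(b,P)$ has probability
$$
\frac{\operatorname{tr}(PX_b^\dagger A_i^\nu X_b)}{\sum_{b'}\operatorname{tr}(X_{b'}^\dagger A_i^\nu X_{b'})}.
$$
The whole table of probabilities is therefore a fixed function of $(X_b^\dagger A_i^\nu X_b)_{b,i}$. Lemma S2 proves (i).

For (ii), write $G=\sqrt d\,VS^{1/2}$, where $V$ is an isometry and $S=G^\dagger G/d$. Then $\boldsymbol\rho^\nu$ is the image under $V$ of the tuple $S^{1/2}A_i^\nu S^{1/2}/\operatorname{tr}(SA_i^\nu)$. The matrix $S$ is almost surely invertible, so ranks are preserved. The law of large numbers gives $S\to I_R$, which proves (ii).

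Finally, choose $\epsilon<\epsilon'<\frac12|f(A^0)-f(A^1)|$. By (i) and (ii), a protocol with error $\epsilon$ would have one output law that gives probability at least $2/3-o(1)$ to each of two disjoint discs of radius $\epsilon'$. The $o(1)$ does not depend on the protocol, so this is impossible for large $d$. ∎

## S3. Estimation of cumulants from collisions

For indices $i_1,\dots,i_k$ and $q\times q$ matrices $Z_1,\dots,Z_k$, define
$$
\kappa=\sum_{\pi\ \text{a }k\text{-cycle}}\operatorname{tr}_\pi(\rho_{i_1},\dots,\rho_{i_k})\operatorname{tr}_{\pi^{-1}}(Z_1,\dots,Z_k).\tag{S1}
$$
This is the standard expression for a joint cumulant of Gaussian quadratic forms.

**Lemma S4.** *Fix $q$, $t$, the bases of $\mathbb C^q$, and finitely many quantities (S1) with $k\le t$. Suppose each $Z_j$ is a linear combination of projectors measured on $\rho_{i_j}$. For $C/\sqrt d\le\epsilon<1$, the algorithm in the End Matter estimates all these quantities simultaneously with error $\epsilon$, at the sample cost (3).*

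*Proof.* By multilinearity, we may assume that each $Z_j$ is a measured projector $P_j$. Put
$$
x_j(b)=d\operatorname{tr}\big[\rho_{i_j}U^\dagger(|b\rangle\langle b|\otimes P_j)U\big],\qquad M=\frac1L\sum_b\prod_{j=1}^kx_j(b).
$$
Let $\mu$ be the sum in (S1) extended to all $\pi\in S_k$. It is real, because the terms for $\pi$ and $\pi^{-1}$ are conjugate.

*Fluctuations of the unitary.* For any $h\le2t$ factors of this form, (F1) gives
$$
\mathbb E\prod_{j=1}^hx_j(b_j)=\sum_{\pi:\ b_{\pi(j)}=b_j\ \forall j}\operatorname{tr}_\pi(\rho)\operatorname{tr}_{\pi^{-1}}(P)+O(1/d).\tag{S2}
$$
All such expectations are $O(1)$, and $\mathbb EM=\mu+O(1/d)$.

Expand $M^2$ as a sum over $b,b'$. If $b\ne b'$, the permutations in (S2) preserve the two groups of $k$ factors, so the expectation is $\mu^2+O(1/d)$. The terms with $b=b'$ contribute $O(1/L)$ in total. Since $L=d/q$, we obtain $\mathbb E(M-\mu)^2=O(1/d)$.

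*Shot noise.* Given $U$, the batches are independent, so $\mathbb E[\hat\mu\mid U]=M$. The multinomial counts satisfy
$$
0\le\frac{d^2}{N^2}\,\mathbb E[n_j(b)n_j(b')\mid U]\le x_j(b)x_j(b')+\delta_{bb'}\frac dN x_j(b).
$$
Multiplying over $j$ and summing over $b,b'$ yields
$$
\operatorname{Var}(\hat\mu\mid U)\le\frac1{L^2}\sum_b\sum_{\emptyset\ne J\subseteq[k]}\Big(\frac dN\Big)^{|J|}\prod_{j\in J}x_j(b)\prod_{j\notin J}x_j(b)^2.
$$
Each product has expectation $O(1)$ by (S2). Therefore
$$
\mathbb E(\hat\mu-\mu)^2=O\Big(\frac1d+\frac{d^{t-1}}{N^t}\Big).\tag{S3}
$$

*From moments to cumulants.* For $J\subseteq[k]$, let $\mu_J$ and $\kappa_J$ be the quantities formed from the positions in $J$. Grouping permutations by the supports of their cycles gives
$$
\mu_J=\sum_{\mathcal P}\prod_{Q\in\mathcal P}\kappa_Q,
$$
where $\mathcal P$ ranges over the set partitions of $J$. By induction, $\kappa$ is a fixed polynomial in the bounded numbers $\mu_J$. Polynomials are Lipschitz on bounded sets. Equation (S3), Markov's inequality and a union bound now prove the claim. ∎

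**Proof of Theorem 1(a).** For $q=1$ and $Z_j=1$, Eq. (S1) equals $(k-1)!\,s_{i_1\dots i_k}$. Lemma S4 estimates all symmetrized traces of length at most $t$. They have modulus at most one, so substituting the estimates into a fixed polynomial increases the error by at most a constant factor. ∎

## S4. Trace polynomials determined by the joint determinant

We first treat linear combinations of traces.

**Lemma S5.** *Let*
$$
\lambda(A)=\sum_{i_1,\dots,i_k}c_{i_1\dots i_k}\operatorname{tr}(A_{i_1}\cdots A_{i_k}),
$$
*where $c$ is invariant under cyclic shifts. If $\lambda$ agrees on any two cospectral Hermitian tuples of equal size, then $c$ is invariant under all permutations.*

*Proof.* There is nothing to prove for $k\le2$. Let $k\ge3$, and regard $c$ as a $k$-linear form on $\mathbb C^m$.

Take two directed cycles that share only a vertex $u$. The first consists of the edges $e_1=(u,v)$ and $e_2=(v,u)$. The second starts at $u$ and consists of $e_3,\dots,e_k$; it is a loop if $k=3$. Let $E_e$ be the matrix unit of an edge $e$. For $y_1,\dots,y_k\in\mathbb C^m$, define
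$$
M_i=\sum_{j=1}^k(y_j)_iE_{e_j},\qquad A_i=M_i+M_i^\dagger.
$$
The vertex $v$ is coupled only to $u$, and $(A_i)_{uv}=(y_1)_i+\overline{(y_2)_i}$. Exchanging $y_1$ and $y_2$ conjugates this entry, which is the operation of Lemma S1. Thus $\lambda(A)$, as a polynomial in the $y_j$ and their conjugates, is invariant under the exchange.

Consider the part of this polynomial that contains no conjugates and is linear in each $y_j$. It comes from closed walks that use each directed edge exactly once. These are the $k$ cyclic shifts of $e_1e_2\cdots e_k$, so this part is $k\,c(y_1,\dots,y_k)$. Comparing coefficients gives
$$
c(y_1,y_2,y_3,\dots,y_k)=c(y_2,y_1,y_3,\dots,y_k).
$$
This transposition and the cyclic shift generate $S_k$. ∎

**Lemma S6.** *Suppose a trace polynomial $f$ of order $t$ agrees on any two cospectral tuples of states. Then $f$ agrees on all tuples of states with a polynomial in the symmetrized traces of length at most $t$.*

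*Proof.* *Step 1: removing normalization and positivity.* For a large enough integer $p$,
$$
\tilde f(A)=\Big(\prod_i\operatorname{tr}A_i\Big)^p f\Big(\frac{A_1}{\operatorname{tr}A_1},\dots,\frac{A_m}{\operatorname{tr}A_m}\Big)
$$
is a trace polynomial of order $t$, and it equals $f$ on states. Cospectral tuples have equal traces and remain cospectral after normalization. Hence $\tilde f$ agrees on cospectral positive definite tuples.

Let $A,B$ be cospectral Hermitian tuples of equal size. The tuples $(A_i+xI)_i$ and $(B_i+xI)_i$ are cospectral for all real $x$, and positive definite for large $x$. The difference of their $\tilde f$-values is a polynomial in $x$ that vanishes for large $x$. It therefore vanishes at $x=0$, so $\tilde f(A)=\tilde f(B)$.

*Step 2: reduction to linear functionals.* Let $T(A)$ be the vector of traces of all words of length at most $t$, and write $\tilde f=P\circ T$ for a polynomial $P$. Let $\mathcal W$ be the complex span of the vectors $T(A)$ over all Hermitian tuples. Let $\mathcal N\subseteq\mathcal W$ be the span of the differences $T(A)-T(B)$ over cospectral tuples of equal size.

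The map $T$ is additive under direct sums. For such $A,B$ and any Hermitian tuple $C$, Step 1 applied to $C\oplus A$ and $C\oplus B$ gives
$$
P(x+T(A))=P(x+T(B))\qquad\text{at }x=T(C).
$$
The points $T(C)$ include all positive integer combinations of a basis of $\mathcal W$. The polynomial identity therefore holds for every $x\in\mathcal W$.

It follows that $P|_{\mathcal W}$ is periodic with period $T(A)-T(B)$. A periodic polynomial is constant along its period. Thus $P|_{\mathcal W}$ is invariant under translation by $\mathcal N$, and so is a polynomial in linear functionals that vanish on $\mathcal N$.

*Step 3: identifying the functionals.* Composed with $T$, each such functional is a linear combination of traces of words that agrees on cospectral Hermitian tuples of equal size. Rescaling both tuples shows that each homogeneous part has the same property. Averaging its coefficients over cyclic shifts does not change its value. By Lemma S5 the averaged coefficients are fully symmetric, so the functional is a linear combination of symmetrized traces. ∎

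**Proof of Theorem 1(b).** By Lemma S6, there are two cospectral tuples of states on which $f$ differs. Pad them to a common size and apply Lemma S3 with $q=1$. ∎

**Proof of Corollary 1.** The traces of the listed words are symmetrized traces, so they are 1-accessible.

Conversely, suppose the trace of a word $w$ is 1-accessible. By Lemma S3 it agrees on cospectral tuples of states. It is homogeneous in each matrix, so it agrees on cospectral positive definite tuples. The shift argument in Step 1 extends this to cospectral Hermitian tuples of equal size. Lemma S5 then shows that every rearrangement of $w$ is a cyclic shift of $w$.

This fails if $w$ contains three distinct letters: group equal letters into blocks and exchange the first two blocks. It also fails if $w$ contains exactly two letters, with multiplicities $a,b\ge2$: compare $\rho^a\sigma^b$ with $\rho^{a-1}\sigma\rho\sigma^{b-1}$. Only the listed words remain. ∎

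## S5. States of bounded rank

### A. Proof of Theorem 2

Every allowed tuple is isometrically equivalent to one on $\mathbb C^R$, where $R=\max\{mr,2\}$. The allowed tuples on $\mathbb C^R$ form a compact set $\mathcal K$, so the maximum defining $\Delta_r(f)$ is attained. Lemma S3 gives the lower bound.

Let $s(A)$ be the vector of symmetrized traces of length at most $R$. It determines $\operatorname{tr}A(z)^k$ for $k\le R$, and hence determines $D_A$ by Newton's identities. By compactness, for every $\eta>0$ there is $\delta>0$ such that, for $A,B\in\mathcal K$,
$$
\|s(A)-s(B)\|_\infty\le2\delta\quad\Longrightarrow\quad|f(A)-f(B)|\le\Delta_r(f)+2\eta.
$$
For large $d$, Lemma S4 provides an estimate $\hat s$ with error $\delta$ from $O(d^{1-1/R})$ copies. Output the midpoint of the largest and smallest values of $f$ on $\{A\in\mathcal K:\|s(A)-\hat s\|_\infty\le\delta\}$, or zero if this set is empty. When the estimate succeeds, the set contains the true tuple up to isometry. The error is then at most $\Delta_r(f)/2+\eta$. ∎

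### B. Proof of Theorem 3(a)

The matrix $\sqrt\rho\sqrt\sigma$ has rank at most $r$. Comparing its Schatten norms gives
$$
\operatorname{tr}(\rho\sigma)\le F(\rho,\sigma)\le r\operatorname{tr}(\rho\sigma).
$$
Estimating $\sqrt r\operatorname{tr}(\rho\sigma)$ therefore achieves the factor $\sqrt r$. The converse rests on the following construction.

**Lemma S7.** *For every $\beta<r$, there are two cospectral pairs of rank-$r$ states whose fidelities satisfy $F_0>0$ and $F_1>\beta F_0$.*

*Proof.* Choose distinct positive numbers $a_1,\dots,a_r$ with sum one, and put $\Lambda=\operatorname{diag}(a_j)$. For an $r\times r$ matrix $K$ with $\|K\|<1$, define
$$
V=\begin{pmatrix}I\\0\end{pmatrix},\qquad W=\begin{pmatrix}K\\ \sqrt{I-K^\dagger K}\end{pmatrix},\qquad \rho=V\Lambda V^\dagger,\qquad\sigma=W\Lambda W^\dagger.
$$
Both $V$ and $W$ are isometries, and $V^\dagger W=K$. Hence
$$
F(\rho,\sigma)=\|\Lambda^{1/2}K\Lambda^{1/2}\|_1^2.\tag{S4}
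$$
Put $\chi(z)=\det(I-z\Lambda)$ and $E(z)=z\Lambda(I-z\Lambda)^{-1}$. The identity $\det(I-XY)=\det(I-YX)$ and a Schur complement give the joint determinant as
$$
D_K(z,w)=\det\begin{pmatrix}I-z\Lambda&-z\Lambda K\\-w\Lambda K^\dagger&I-w\Lambda\end{pmatrix}=\chi(z)\chi(w)\det\big(I-E(z)KE(w)K^\dagger\big).\tag{S5}
$$

Define $\chi_j(z)=\chi(z)E(z)_{jj}=za_j\prod_{l\ne j}(1-za_l)$. Evaluation at the points $1/a_j$ shows that these polynomials are linearly independent. They thus form a basis of the real polynomials of degree at most $r$ that vanish at zero.

The real polynomial $D_K(z,w)-\chi(z)\chi(w)$ has degree at most $r$ in each variable and vanishes on both axes. There are therefore unique real coefficients $c_{jl}(K)$ such that
$$
D_K(z,w)=\chi(z)\chi(w)-\sum_{j,l=1}^rc_{jl}(K)\chi_j(z)\chi_l(w).
$$
They are polynomials in the entries of $K$ and $\bar K$. Expanding the last determinant in (S5) gives
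$$
c_{jl}(K)=|K_{jl}|^2+\text{terms of degree at least four}.\tag{S6}
$$
To leading order, the determinant does not depend on the phases of $K$. We now make this exact by adjusting the moduli.

Let $J$ be the all-ones matrix, let $H_{jl}=e^{2\pi\mathrm i jl/r}$, and let $\circ$ denote the entrywise product. For $Y\in\mathbb R^{r\times r}$ and real $\tau$, put
$$
\Psi(Y,\tau)=\tau^{-2}\big[c(\tau\,Y\circ H)-c(\tau J)\big]\in\mathbb R^{r\times r}.
$$
By (S6), this is a polynomial map with $\Psi(Y,0)_{jl}=Y_{jl}^2-1$. It vanishes at $(J,0)$, where its derivative in $Y$ is twice the identity. The implicit function theorem gives, for small $\tau$, a solution $Y(\tau)$ of $\Psi=0$ with $Y(\tau)\to J$.

The pairs defined by $K_0=\tau J$ and $K_1=\tau\,Y(\tau)\circ H$ are then exactly cospectral. By (S4), $F_0=\tau^2$ and
$$
\lim_{\tau\to0}F_1/F_0=\|\Lambda^{1/2}H\Lambda^{1/2}\|_1^2.
$$
All $r$ singular values of $H$ equal $\sqrt r$, so this limit tends to $r$ as $\Lambda\to I/r$. Choose $\Lambda$ close enough to $I/r$, and then choose $\tau>0$ small enough. ∎

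Now let $\gamma<\sqrt r$, and apply Lemma S7 with $\beta=\gamma^2$. Choose $\eta>0$ such that $\gamma F_0+2\eta<F_1/\gamma-2\eta$, and use the ensembles of Lemma S3. A protocol achieving $\gamma$ would output at most $\gamma F_0+2\eta$ on the first and at least $F_1/\gamma-2\eta$ on the second, each with probability at least $2/3-o(1)$. Its two output laws are equal, which is a contradiction. ∎

### C. Proof of Theorem 3(b)

With $a=1/\sqrt2$, let
$$
\rho=\frac13\begin{pmatrix}1&a&0\\a&1&a\\0&a&1\end{pmatrix},\qquad\Phi_\pm=\operatorname{diag}(\mathrm i,1,\pm\mathrm i),\qquad\sigma_\pm=\Phi_\pm\rho\,\Phi_\pm^\dagger.
$$
The pairs $(\rho,\sigma_+)$ and $(\rho,\sigma_-)$ differ by conjugation of the $(2,3)$ and $(3,2)$ entries. They are cospectral by Lemma S1.

The eigenvalues of $\rho$ are $0,\frac13,\frac23$, and its kernel is spanned by $v=(1,-\sqrt2,1)^{\mathsf T}/2$. Its adjugate is therefore $\frac29vv^\dagger$. The two possibly nonzero eigenvalues $\lambda_1,\lambda_2$ of $\rho\sigma_\pm$ satisfy
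$$
\lambda_1+\lambda_2=\tfrac13,\qquad\lambda_1\lambda_2=\operatorname{tr}\operatorname{adj}(\rho\sigma_\pm)=\big(\tfrac29\big)^2|v^\dagger\Phi_\pm v|^2.
$$
Thus $F=(\sqrt{\lambda_1}+\sqrt{\lambda_2})^2=\frac13+\frac49|v^\dagger\Phi_\pm v|$. Since $v^\dagger\Phi_\pm v=(2+\mathrm i\pm\mathrm i)/4$,
$$
F(\rho,\sigma_+)=\frac{3+2\sqrt2}9,\qquad F(\rho,\sigma_-)=\frac59.
$$
Half the difference is $(\sqrt2-1)/9$, and Theorem 2 applies. ∎

## S6. Proof of Proposition 1

Let $X=|0\rangle\langle1|$ and $Q=\operatorname{diag}(1,2)$. On $\mathbb C^3\otimes\mathbb C^2$, consider the unit-trace matrices
$$
\Omega(Y_1,Y_2)=\frac17\begin{pmatrix}I&Y_1&0\\Y_1^\dagger&Q&Y_2\\0&Y_2^\dagger&I\end{pmatrix}.
$$
By a Schur complement, $\Omega\ge0$ exactly when $Q\ge Y_1^\dagger Y_1+Y_2Y_2^\dagger$. Partial transposition of the first factor sends $(Y_1,Y_2)$ to $(Y_1^\dagger,Y_2^\dagger)$.

For $\Omega_0=\Omega(X,X)$ and for its partial transpose, the condition is $Q\ge I$. Hence $\Omega_0$ is a separable state by (F3). For $\Omega_1=\Omega(X,X^\dagger)$, the condition is $Q\ge2|1\rangle\langle1|$, which holds. For its partial transpose it is $Q\ge2|0\rangle\langle0|$, which fails. Hence $\Omega_1$ is a state with positive negativity, which we call $2c$.

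Expand $\Omega_\nu=\sum_{j=0}^3A_j^\nu\otimes\Sigma_j$, where the $\Sigma_j$ are the identity and the Pauli matrices. The Hermitian tuples $A^0$ and $A^1$ are tridiagonal and differ by conjugation of the $(2,3)$ and $(3,2)$ entries. They are cospectral by Lemma S1.

Let $G$ be a $d_A\times3$ Gaussian matrix, and let $\rho^\nu$ be $(G\otimes I)\Omega_\nu(G\otimes I)^\dagger$ divided by its trace. Both states satisfy the rank promise, and $\rho^0$ is always separable. By the polar decomposition used in Lemma S3, the negativity of $\rho^1$ tends to $2c$ in probability.

Fix any basis $\{u_b\}$ of $A$. The vectors $x_b=G^\dagger u_b$ are independent Gaussians. Outcome $b$ leaves $B$ with the subnormalized state
$$
\frac{\sum_j(x_b^\dagger A_j^\nu x_b)\Sigma_j}{2\sum_{b'}x_{b'}^\dagger A_0^\nu x_{b'}},
$$
whose trace is the outcome probability. By Lemma S2, the joint law of these operators does not depend on $\nu$. No test can therefore be correct with probability $2/3-o(1)$ on both ensembles. ∎

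## S7. Recovering the order of a product

### A. Proof of Theorem 4(a)

For $3\le k\le t$ and $\omega\in\{1,\mathrm i\}$, take orthonormal vectors $e_1,\dots,e_k$ and form the ring
$$
v_j=\frac{e_j+e_{j+1}}{\sqrt2}\quad(j<k),\qquad v_k=\frac{e_k+\omega e_1}{\sqrt2}.
$$
Place the different rings in mutually orthogonal subspaces. Their total dimension is less than $t^2+t$, so they fit in $\mathbb C^q$ with $\ell=\lceil\log_2(t^2+t)\rceil$.

Assign $v_j$ to a first class if $j$ is odd and to a second if $j$ is even, except that $v_k$ goes to a third class when $k$ is odd. The vectors in each class have disjoint supports. Each class thus extends to an orthonormal basis of $\mathbb C^q$, and these bases define the three settings. Rings of even length use only the first two.

Take $Z_j=v_jv_j^\dagger$ in (S1). Vectors that are not neighbors on the ring are orthogonal, so only the two orientations of the ring contribute. Since $\operatorname{tr}(Z_1\cdots Z_k)=2^{-k}\bar\omega$,
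$$
\kappa=2^{1-k}\operatorname{Re}\big[\omega\operatorname{tr}(\rho_{i_1}\cdots\rho_{i_k})\big].\tag{S7}
$$
The two values of $\omega$ give the real and imaginary parts of the trace.

For $k=2$, take $Z_1=Z_2$ to be a projector of the first basis, which gives $\kappa=\operatorname{tr}(\rho_{i_1}\rho_{i_2})$. Words of length one have trace one. Lemma S4 and substitution into $f$ complete the proof. ∎

### B. Proof of Theorem 4(b)

Fix $\eta>0$. By the Weierstrass theorem, there is a polynomial $g$ with $|g(x^2)-x|\le\eta$ on $[0,1]$. For odd $k\ge3$,
$$
\Big|\operatorname{tr}\big[(g(\rho_{i_1}^2)-\rho_{i_1})\rho_{i_2}\cdots\rho_{i_k}\big]\Big|\le\eta\,\|\rho_{i_2}\cdots\rho_{i_k}\|_1\le\eta.
$$
The quantity $\operatorname{tr}[g(\rho_{i_1}^2)\rho_{i_2}\cdots\rho_{i_k}]$ is a linear combination of traces of words of even length, with coefficients independent of $d$. By the construction in part (a), with a larger $t$, two settings estimate any finite list of word traces to any fixed accuracy when $d$ is large. This covers trace polynomials.

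For a continuous invariant at fixed rank, repeat the proof of Theorem 2 with $s$ replaced by the list of traces from (F2), treating real and imaginary parts separately. Tuples with the same list are unitarily equivalent, so $\Delta_r(f)$ is replaced by zero. ∎

### C. Proof of Theorem 4(c)

Put $q=2^\ell$, so that $t>q^2$. Since $t$ is odd, the Jordan–Wigner construction gives anticommuting Hermitian unitaries $\gamma_1,\dots,\gamma_t$ of size $R=2^{(t-1)/2}$ with $\gamma_1\cdots\gamma_t=\theta I$ and $|\theta|=1$. Every nonempty proper subproduct anticommutes with some $\gamma_j$ and is therefore traceless. The states $A_j^\pm=(I\pm\gamma_j)/R$ thus satisfy
$$
\operatorname{tr}(A_1^\pm\cdots A_t^\pm)=R^{1-t}(1\pm\theta).
$$

We claim that the two tuples are $q$-cospectral. Let $Z_1,\dots,Z_t$ be Hermitian $q\times q$ matrices. Since $t>q^2$, there is a real unit vector $a$ with $\sum_ja_jZ_j=0$. The matrix $\Gamma=\sum_ja_j\gamma_j$ is a Hermitian unitary, and $\Gamma\gamma_j\Gamma=2a_j\Gamma-\gamma_j$. Hence
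$$
(\Gamma\otimes I)\Big(\sum_jA_j^+\otimes Z_j\Big)(\Gamma\otimes I)=\sum_jA_j^-\otimes Z_j.
$$
This proves the claim. Lemma S3 excludes every fixed error below $R^{1-t}$ for large $d$. ∎

### D. Proof of Proposition 2

Each $O_j$ is a real linear combination of two known states, with coefficients whose absolute values sum to at most one. By multilinearity, we may assume that each $O_j$ is a known state.

Let $q\ge m$ be a fixed power of two. After applying $U$, measure all unknown states in the computational basis. Since $U$ is known, measurements of the $O_j$ in any other bases of $\mathbb C^q$ can be simulated classically. Lemma S4 therefore allows diagonal matrices $Z$ at the positions of unknown states, and arbitrary matrices $Z$ at the positions of known states.

Assign $|j\rangle\langle j|$ to each of the $t_j$ occurrences of $\rho_j$. Assign $|j\rangle\langle j-1|$ to $O_j$, with indices taken modulo $m$. A cyclic product of these matrices has nonzero trace only if it runs once around the $m$ indices, with all copies of $|j\rangle\langle j|$ placed at index $j$. The only freedom is to permute these copies. Equation (S1) becomes
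$$
\kappa=\Big(\prod_jt_j!\Big)\operatorname{tr}(O_1\rho_1^{t_1}\cdots O_m\rho_m^{t_m}),
$$
and Lemma S4 proves the proposition. ∎
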